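\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Delayed Feedback in Constrained Strongly Quasiconvex Optimization: The Optimal Exponent Is $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to logarithmic factors, how the cost of minimizing an $L$-smooth, $\gamma$-strongly quasiconvex function over a known convex set depends on $Q=L/\gamma$, when values and gradients arrive with delay at most $d$. A deterministic method halves the distance bound in $\mathcal O(dQ^{3/4}\ln^4Q)$ rounds, on every closed convex set and in every dimension. The known route through quasar-convexity gives the exponent $3/2$. Conversely, on a polytope of polynomial dimension, every randomized method needs $\Omega(dQ^{3/4})$ rounds to reach a fixed relative accuracy. As an application, the minimax regret for a fixed loss on a set of radius $R$ is $\widetilde\Theta(LR^2\min\{T,dQ^{3/4}\})$. Since the exponent $2/3$ suffices on the whole space, constraints make this class polynomially harder, in contrast with strongly convex and quasar-convex functions.
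\end{abstract}

\section{Introduction}

In online optimization with delays, a player chooses a point $x_t$ of a convex set $\XX\subseteq\RR^p$ at each round $t$, pays $f_t(x_t)$, and receives feedback up to $d$ rounds later. Performance is measured by the non-stationary regret
$$R^{NS}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),$$
where $x^*_t$ minimizes $f_t$ on $\XX$. Lara and Vega \cite{LV} bound this quantity for quasar-convex losses in terms of the path variation $V_T=\sum_{t<T}\|x_t^*-x_{t+1}^*\|$.

Their new examples are the strongly quasiconvex functions of Polyak \cite{Pol}, which they treat as quasar-convex functions on a compact feasible set. The feasible set cannot be dropped: standard members of the class, such as quadratic fractional functions, are known to be strongly quasiconvex only on suitable subsets of $\RR^p$. They also point out that the resulting quasar-convexity parameters can be hard to determine. This leaves a basic question, already when the loss does not change. \emph{In terms of its own parameters, how hard is a smooth strongly quasiconvex loss on a convex set?}

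In this paper we answer this question up to logarithmic factors. Let $Q$ be the ratio of the smoothness constant to the modulus of strong quasiconvexity. First, we give a deterministic method that needs $\widetilde{\mathcal O}(dQ^{3/4})$ rounds per halving of the distance to the minimizer (Theorem \ref{th:up}). Second, we prove that $\Omega(dQ^{3/4})$ rounds are necessary, even with randomization and with full knowledge of $\XX$ (Theorem \ref{th:low}). Third, we deduce the minimax regret when $V_T=0$, a lower bound for every path variation, and a polynomial separation between constrained and unconstrained problems.

Section \ref{s:art} reviews earlier work, and Section \ref{s:pre} contains the model and three lemmas. Section \ref{s:main} proves the two theorems. Section \ref{s:app} gives the applications, and Section \ref{s:con} lists what remains open.

\section{State of the Art and Related Work}\label{s:art}

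We compare methods by the number of queries needed to reduce the distance to the minimizer by a constant factor. For strongly convex functions this number is $\Theta(Q^{1/2})$, with or without constraints \cite{NY,Nes}. We know of no larger published lower bound for strongly quasiconvex functions.

For strongly quasiconvex functions on $\RR^p$, the analysis of the gradient method in \cite{LMV} gives $\mathcal O(Q^2)$. Momentum methods are shown to converge linearly in \cite{LMV,HLMV}, and constrained subgradient and finite-difference methods are studied in \cite{KL}.

Other bounds follow from quasar-convexity. Inequalities \eqref{smooth} and \eqref{qc} below give
$$f(y)-f(x^*)\le(1+Q)\scal{\nabla f(y)}{y-x^*},$$
so $f$ is $\kappa$-quasar-convex with $\kappa=1/(1+Q)$. With this value, the proof of \cite[Theorem 4.2]{LV} yields regret $\mathcal O(d^{3/2}Q^2LR^2)$ for a fixed loss with weak smoothness constant $\mathcal O(L)$, an assumption that forces $\nabla f(x^*)=0$. On $\RR^p$, the method of \cite{HSS} for strongly quasar-convex functions gives $\widetilde{\mathcal O}(Q)$. Mart\'inez-Rubio \cite{MR} proved that the accelerated rate for quasar-convex functions also holds under convex constraints. Restarting his method by means of \eqref{growth} gives $\widetilde{\mathcal O}(Q^{3/2})$. Table \ref{tab} collects these bounds.

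\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Work}&\textbf{Feasible set}&\textbf{Delay}&\textbf{Rounds}\\\hline
\cite{LMV}&$\RR^p$&No&$\mathcal O(Q^2)$\\\hline
Via \cite{HSS}&$\RR^p$&No&$\widetilde{\mathcal O}(Q)$\\\hline
Via \cite{MR}&Convex&No&$\widetilde{\mathcal O}(Q^{3/2})$\\\hline
\cite{NY}&$\RR^p$&No&$\Omega(Q^{1/2})$\\\hline
Theorem \ref{th:up} (deterministic)&Convex&Yes&$\widetilde{\mathcal O}(dQ^{3/4})$\\\hline
Theorem \ref{th:low} (randomized)&A polytope&Yes&$\Omega(dQ^{3/4})$\\\hline
\end{tabular}
\caption{Dimension-free bounds for smooth strongly quasiconvex functions.}\label{tab}
\end{table}

Several of our tools are borrowed. Minimizing a strongly convex function over accumulated cuts is the device of prox-level methods \cite{Lan}. The feasible momentum step goes back to \cite{AT}, and the use of bisection in place of convexity follows \cite{HSS}. The lower bound starts from the shifted maximum of linear forms and its local smoothing \cite{NY,GN}, and it handles randomized and parallel queries as in \cite{Nem,DG}. The ingredients specific to constraints are a barrier built from the gauge of the feasible set, in the upper bound, and a logarithm of a convex function on the flows of a tree, in the lower bound.

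\section{Preliminaries}\label{s:pre}

Norms are Euclidean, $\BB(x,r)$ is a closed ball, and $s_+=\max\{s,0\}$. Let $\XX\subseteq\RR^p$ be nonempty, closed and convex. A function $f$ is \emph{strongly quasiconvex} on $\XX$ with modulus $\gamma>0$ if
$$f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2,\qquad x,y\in\XX,\ \lambda\in[0,1].$$
We write $f\in\mathcal F(\XX;L,\gamma)$ if, in addition, $f$ is differentiable on a neighborhood of $\XX$ and $\nabla f$ is $L$-Lipschitz on $\XX$. Then
\begin{equation}\label{smooth}
|f(z)-f(y)-\scal{\nabla f(y)}{z-y}|\le\frac L2\|z-y\|^2,\qquad y,z\in\XX,
\end{equation}
and $f$ has a unique minimizer $x^*$ on $\XX$ \cite[Corollary 3]{Lara}. We put $f^*=f(x^*)$ and $Q=L/\gamma$, and we assume $Q\ge2$. A tilde, as in $\widetilde{\mathcal O}$, hides powers of $\ln Q$.

The player knows $\XX$, $L$, $\gamma$ and $d$. The feedback of round $t$ is $(t,f_t(x_t),\nabla f_t(x_t))$, and it can be used from round $t+d_t$ on, where $1\le d_t\le d$. This is the delay model of \cite{LV}, with the value reported together with the gradient. Computation between rounds is free. Unless stated otherwise, $f_t\equiv f$.

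The first lemma is classical \cite{VNC}. We prove it with the constants that we use.

\begin{lemma}\label{l:qc}
Let $\nabla f$ be continuous on $\XX$. If $f$ is strongly quasiconvex on $\XX$ with modulus $\gamma$, then for $y,z\in\XX$,
\begin{gather}
f(z)\le f(y)\ \Longrightarrow\ \scal{\nabla f(y)}{z-y}\le-\frac\gamma2\|z-y\|^2,\label{qc}\\
f(y)-f^*\ge\frac\gamma4\|y-x^*\|^2.\label{growth}
\end{gather}
Conversely, \eqref{qc} implies strong quasiconvexity with modulus $\gamma/4$.
\end{lemma}

\begin{proof}
Differentiating the definition at $y$ gives \eqref{qc}. Integrating \eqref{qc} with $z=x^*$ along $[x^*,y]$ gives \eqref{growth}.

For the converse let $x\ne y$, $\varphi(s)=f(x+s(y-x))$ and $c=\gamma\|y-x\|^2/2$. By symmetry we may take $\lambda\ge1/2$. By \eqref{qc}, $\varphi$ decreases strictly up to its minimizer in $[0,1]$ and increases strictly afterwards. If $\varphi(\lambda)\ge\varphi(\lambda/2)$, then $\varphi\ge\varphi(\lambda/2)$ on $[\lambda,1]$. Hence $\varphi'\ge c\lambda/2$ there, and $\varphi(1)-\varphi(\lambda)\ge c\lambda(1-\lambda)/2$. Otherwise $\varphi\ge\varphi(\lambda)$ on $[0,\lambda/2]$. Hence $\varphi'\le-c\lambda/2$ there, and $\varphi(0)-\varphi(\lambda)\ge c\lambda^2/4\ge c\lambda(1-\lambda)/4$.
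\end{proof}

\begin{lemma}\label{l:bis}
Let $0<\alpha\le1$ and $\xi>0$. Let $\varphi\colon[0,\alpha]\to\RR$ have a $4$-Lipschitz derivative, with $\varphi(\alpha)>\varphi(0)$. Then $\mathcal O(\ln(2+1/\xi))$ evaluations find $s$ with $\varphi(s)\le\varphi(0)$ and $\varphi'(s)\ge-\xi$.
\end{lemma}

\begin{proof}
Bisect, keeping $s<s'$ with $\varphi(s)\le\varphi(0)<\varphi(s')$, until $s'-s\le\xi/4$. The derivative is positive somewhere in $[s,s']$.
\end{proof}

The next lemma turns the logarithm of a convex function into a smooth strongly quasiconvex function.

\begin{lemma}\label{l:env}
Let $Z\subset\RR^p$ be compact and convex, let $E\colon\RR^p\to\,]0,\infty[$ be convex, and let $K>0$. Suppose that $F=K\ln E$ is $G$-Lipschitz on $Z$. Put $\Lambda=4G^2/K$ and
\begin{equation}\label{env}
\widetilde F(y)=\min_{u\in Z}\Big\{F(u)+\frac\Lambda2\|y-u\|^2\Big\},\qquad y\in\RR^p.
\end{equation}
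\begin{itemize}
\item[(a)] The objective in \eqref{env} is $\frac34\Lambda$-strongly convex on $Z$. If $u(y)$ denotes its minimizer, then $\nabla\widetilde F(y)=\Lambda(y-u(y))$, and this map is $3\Lambda$-Lipschitz.
\item[(b)] If $\XX\subseteq Z\cap\BB(0,r)$ and $\mu=K/(16r^2)$, then $g=\widetilde F+\mu\|\cdot\|^2$ satisfies \eqref{qc} on $\XX$ with $\gamma=\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $u,u'\in Z$, convexity of $E$ and $\ln\cosh s\le s^2/2$ give
$$F\Big(\frac{u+u'}2\Big)-\frac{F(u)+F(u')}2\le K\ln\cosh\frac{F(u)-F(u')}{2K}\le\frac{G^2}{8K}\|u-u'\|^2.$$
So $F+\frac\Lambda8\|\cdot\|^2$ is convex on $Z$, which is the first claim. Strong convexity gives $\frac34\|u(y)-u(y')\|^2\le\scal{y-y'}{u(y)-u(y')}$, so $u(\cdot)$ is $\frac43$-Lipschitz. The gradient formula follows from Danskin's theorem.

(b) Let $y,z\in\XX$ with $g(z)\le g(y)$. Write $u=u(y)$, $u'=u(z)$, $w=\Lambda(y-u)$ and $w'=\Lambda(z-u')$. By optimality of $u$, the directional derivatives of $F$ satisfy
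\begin{equation}\label{opt}
\scal w{x-u}\le F'(u;x-u),\qquad x\in Z.
\end{equation}
Taking $x=y$ gives $\|w\|\le G$, and likewise $\|w'\|\le G$. The inequality $g(z)\le g(y)$ reads
$$F(u')-F(u)\le\Delta:=\mu(\|y\|^2-\|z\|^2)+\frac{\|w\|^2-\|w'\|^2}{2\Lambda},$$
and $\Delta\le K/16+K/8\le K$. Now take $x=u'$ in \eqref{opt}. Convexity of $E$ and $e^s-1\le s+s^2$ for $s\le1$ yield
$$\scal w{u'-u}\le K\Big(\frac{E(u')}{E(u)}-1\Big)\le\Delta+\frac{\Delta^2}K.$$
Since $z-y=u'-u+(w'-w)/\Lambda$ and $\nabla g(y)=w+2\mu y$, we obtain
$$\scal{\nabla g(y)}{z-y}\le\frac{\Delta^2}K-\mu\|z-y\|^2-\frac{\|w-w'\|^2}{2\Lambda}.$$
Finally $|\Delta|\le2\mu r\|z-y\|+G\|w-w'\|/\Lambda$, and therefore $\Delta^2/K\le\frac\mu2\|z-y\|^2+\|w-w'\|^2/(2\Lambda)$.
\end{proof}

\section{Main Results}\label{s:main}

Below, $c$, $C$ and $Q_0$ denote positive absolute constants.

\begin{theorem}\label{th:up}
There is a deterministic method with the following property. Let $\XX$ be closed and convex, let $f\in\mathcal F(\XX;L,\gamma)$, and let $x_1\in\XX$ and $D\ge\|x_1-x^*\|$ be given. For all delays bounded by $d$:
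\begin{itemize}
\item[(i)] for every integer $k\ge1$, the method plays a point within distance $2^{-k}D$ of $x^*$ after at most $Ck\,dQ^{3/4}\ln^4Q$ rounds;
\item[(ii)] for every $T$, we have $R^{NS}_T\le d\,(f(x_1)-f^*)+CLD^2\,dQ^{3/4}\ln^4Q$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:low}
Let $L,\gamma,R>0$ with $Q\ge Q_0$, and let $d_t\equiv d$. There is a polytope $\XX\subseteq\BB(0,R)$, in dimension at most $CQ^6\ln(2d)$, with the following property. For every randomized player there is $f\in\mathcal F(\XX;L,\gamma)$, with $\max_\XX f-f^*\le LR^2$, such that with probability at least $1/2$,
$$f(x_t)-f^*\ge cLR^2\quad\text{and}\quad\|x_t-x^*\|\ge cR\qquad\text{for all }t\le c\,dQ^{3/4}.$$
\end{theorem}

\subsection{A Deterministic Method: Proof of Theorem \ref{th:up}}

The method runs in epochs. An epoch receives $x_0\in\XX$ with $\|x_0-x^*\|\le D$ and returns a point within distance $D/2$ of $x^*$. We describe it without delays. By rescaling we take $L=D=1$, so that $\gamma=1/Q$. By decreasing $\gamma$ we may assume that $Q$ exceeds a large absolute constant.

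The idea is as follows. Strong quasiconvexity lets us lower $f$ by $\gamma$ in about $Q^{1/4}$ steps on average. If the sublevel set does not recede by about $\sqrt\gamma$ as a result, then $f$ is steep along some ray. In about $Q^{1/4}$ further steps we find such a ray and use it to double the decrease. A decrease can double only $\mathcal O(\ln Q)$ times in a row, and the sublevel set can recede only $\widetilde{\mathcal O}(Q^{1/2})$ times.

\paragraph{The working set.} Query $x_0$, let $x^\circ$ minimize $\scal{\nabla f(x_0)}{\cdot}$ over $\XX\cap\BB(x_0,1)$, and put
$$Y=\{x\in\XX\cap\BB(x_0,1):\scal{\nabla f(x_0)}{x-x^\circ}\le2\}.$$
For $x,x'\in\XX\cap\BB(x_0,1)$, smoothness gives $|f(x')-f(x)-\scal{\nabla f(x_0)}{x'-x}|\le\|x'-x\|\le2$. Translate so that $x^\circ=0$. This inequality and the choice of $x^\circ$ show that
\begin{equation}\label{Y}
0,x^*\in Y,\qquad\operatorname{diam}Y\le2,\qquad\max_Yf\le f^*+4,\qquad f((1-\lambda)x^*)\le f^*+2\lambda\quad(0\le\lambda\le1).
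\end{equation}
All further queries of the epoch, and its output, lie in $Y$.

\paragraph{Localizers.} A \emph{localizer} consists of a number $h\ge0$, a lower semicontinuous function $q\colon Y\to[0,\infty]$ such that $q-\frac12\|\cdot\|^2$ is convex, and a closed convex set $P$, initially $Y$. Its \emph{value} is $\min_Pq$, which is $+\infty$ if $P$ is empty. When the value is finite, the minimizer $b$ is its \emph{center}. To \emph{cut at} $y\in Y$ is to query $y$ and replace $P$ by
$$P\cap\{z:\scal{\nabla f(y)}{z-y}\le-h\}.$$
If a cut moves the center from $b$ to $b'$, strong convexity gives
\begin{equation}\label{center}
\tfrac12\|b'-b\|^2\le q(b')-q(b).
\end{equation}

\begin{algo}[Pursuit of the center]\label{a:1}
The input is a localizer, a point $\bar x\in Y$, and numbers $\bar\beta\in[\gamma,\frac12]$ and $\eta\ge2\gamma^2$. Cut at $\bar x$, then set $\beta=\gamma$ and $x=\bar x+\beta(b-\bar x)$, where $b$ always denotes the current center. Repeat:
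\begin{enumerate}
\item Put $\alpha=\beta/8$ and $\varphi(s)=f(x+s(b-x))-s(\eta/\alpha-h)$.
\item (\emph{Advance.}) If $\varphi(\alpha)\le\varphi(0)$, set $x\leftarrow x+\alpha(b-x)$ and $\beta\leftarrow\min\{\bar\beta,17\beta/16\}$.
\item (\emph{Correction.}) Otherwise, find $s\in[0,\alpha]$ with $\varphi(s)\le\varphi(0)$ and $\varphi'(s)\ge-\eta/(2\alpha)$. Cut at $y=x+s(b-x)$. If the center moves from $b$ to $b'$, set $x\leftarrow y+\beta(b'-b)$.
\end{enumerate}
Each new $x$ is queried. The run ends when the caller stops it, or as soon as the value is infinite.
\end{algo}

By Lemma \ref{l:bis}, an iteration costs $\mathcal O(\ln Q)$ queries. Let $A_0=\lceil17\ln Q\rceil$.

\begin{lemma}\label{l:run}
Suppose that Algorithm \ref{a:1} has made $A$ advances and $J$ corrections, and that the value has increased by $\Delta<\infty$ during the run. Then $x=\lambda\bar x+(1-\lambda)u$, where $u$ is a convex combination of centers of this run, $\lambda\in[0,1]$ and $\lambda\le e^{-(A-A_0)\bar\beta/8}$. Moreover,
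\begin{equation}\label{run}
f(x)\le f(\bar x)+(1+A-J)\eta-(A-A_0)\frac{\bar\beta h}8+\bar\beta^2\Delta.
\end{equation}
\end{lemma}

\begin{proof}
We claim that $x$ is always a convex combination of $\bar x$ and centers, with weight at least $\beta$ on the current center. This holds initially. Moving a fraction $s$ towards $b$ leaves weight at least $\beta+s(1-\beta)$ on $b$, and this is at least $17\beta/16$ when $s=\alpha$. A correction then transfers weight $\beta$ from $b$ to $b'$. The claim follows, and in particular all queries lie in $Y$. After $A_0$ advances we have $\beta=\bar\beta$, and each later advance multiplies the weight of $\bar x$ by $1-\bar\beta/8$. This proves the first assertion.

The initial cut gives $\scal{\nabla f(\bar x)}{b-\bar x}\le0$, so initially $f(x)\le f(\bar x)+2\gamma^2\le f(\bar x)+\eta$. An advance increases $f(x)$ by at most $\eta-\alpha h$. In a correction, $f(y)\le f(x)+\eta$ and
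$$\scal{\nabla f(y)}{b-y}=(1-s)\scal{\nabla f(y)}{b-x}\ge(1-s)\Big(\frac\eta{2\alpha}-h\Big)\ge\frac\eta{4\alpha}-h.$$
Since $b'$ satisfies the cut, $\scal{\nabla f(y)}{b'-b}\le-\eta/(4\alpha)=-2\eta/\beta$. By \eqref{smooth} and \eqref{center},
$$f(y+\beta(b'-b))\le f(x)-\eta+\bar\beta^2\big(q(b')-q(b)\big).$$
Summing these estimates gives \eqref{run}.
\end{proof}

We use two localizers. The \emph{deep localizer} has $q_1=\frac12\|\cdot\|^2$ and $h=\gamma/8$. Its value lies in $[0,2]$ until its set becomes empty. It is always run with $\eta=\eta_1:=\bar\beta\gamma/128$.

\begin{lemma}\label{l:deep}
The deep localizer has the following properties.
\begin{itemize}
\item[(a)] If $\Delta<\infty$ and $f(x)\ge f(\bar x)-\varepsilon$ after $I$ iterations of a run, then $I\le2A_0+1+(\varepsilon+\bar\beta^2\Delta)/\eta_1$.
\item[(b)] If its set is empty, a point of $Y$ within distance $1/2$ of $x^*$ can be computed without further queries.
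\end{itemize}
\end{lemma}

\begin{proof}
(a) Here $\bar\beta h/8=2\eta_1$, so \eqref{run} reads $f(x)\le f(\bar x)-(I-2A_0-1)\eta_1+\bar\beta^2\Delta$.

(b) Let $y_i$ be the points at which cuts were made. By the minimax theorem there are convex weights $\pi_i$, determined by the cuts and $Y$, such that $\sum_i\pi_i\scal{\nabla f(y_i)}{z-y_i}\ge-\gamma/8$ for all $z\in Y$. Taking $z=x^*$ and using \eqref{qc} gives $\sum_i\pi_i\|y_i-x^*\|^2\le1/4$. Return $\sum_i\pi_iy_i$.
\end{proof}

Let $j(z)=\min\{s\in[0,1]:z\in sY\}$ be the gauge of $Y$. It is convex, lower semicontinuous and positively homogeneous. The \emph{barrier localizer} has $h=0$ and
$$q_2(z)=\tfrac12\|z\|^2-\ln(1-j(z)).$$
The barrier leaves room to move outwards along rays from the origin, which the next lemma exploits. Put $\sigma=\sqrt\gamma/36$.

\begin{lemma}\label{l:ray}
Let $\tau\le f(0)$, $\theta\in\RR$ and $\delta\ge\gamma$, and suppose that $q_2\ge\theta$ on $\{z\in Y:f(z)<\tau\}$. Let $x\in Y$ satisfy $q_2(x)\le\theta+2\sigma$ and $f(x)\le\tau-\delta/2$. Put
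$$e=x/j(x),\qquad\zeta=\min\{j(x),4\sigma(1-j(x))\},\qquad x^+=x+4\zeta e.$$
Then $x^+\in Y$ and $f(x^+)\le\tau-2\delta$.
\end{lemma}

\begin{proof}
Since $f(x)<f(0)$ and $q_2(x)<\infty$, we have $0<j(x)<1$. Thus $e\in Y$ and $\|e\|\le2$. As $16\sigma\le1$, we have $j(x)+4\zeta\le1$, so $x^+\in Y$.

Let $x^-=x-\zeta e\in Y$. Either $x^-=0$, or $1-j(x^-)=(1+4\sigma)(1-j(x))$, in which case
$$q_2(x^-)\le\theta+2\sigma-\ln(1+4\sigma)<\theta.$$
In both cases $f(x^-)\ge\tau$. Apply \eqref{smooth} at $x$ to $x^+$ and to $x^-$, and cancel the gradient terms:
$$f(x^+)+4f(x^-)\le5f(x)+40\zeta^2.$$
Hence $f(x^+)\le\tau-5\delta/2+640\sigma^2\le\tau-2\delta$.
\end{proof}

\begin{algo}[One epoch]\label{a:2}
Put $\bar\beta=Q^{-1/4}$ and $M=A_0+\lceil(8/\bar\beta)\ln(4/\sigma)\rceil$. Query $0$ and create the two localizers, which keep their cuts throughout the epoch. Let $\hat x$ always denote the best point of $Y$ queried so far. While the value of the barrier localizer is at most $2+\ln(32Q)$, perform the following \emph{phase}.
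\begin{enumerate}
\item Record $\tau=f(\hat x)$ and the value $\theta$ of the barrier localizer.
\item Run Algorithm \ref{a:1} from $\hat x$ with the deep localizer until $f(x)\le\tau-\gamma$. If its set becomes empty, end the epoch and return the point of Lemma \ref{l:deep}(b).
\item For $\delta=\gamma,2\gamma,4\gamma,\dots$, run Algorithm \ref{a:1} from $\hat x$ with the barrier localizer and $\eta=\delta/(4M+4)$, until the first of these events:
\begin{itemize}
\item[(a)] a cut raises the value to $\theta+\sigma$ or more; then end the phase;
\item[(b)] $f(x)\le\tau-2\delta$; then pass to the next $\delta$;
\item[(c)] $M$ advances have been made; then query $x^+$ from Lemma \ref{l:ray} and pass to the next $\delta$.
\end{itemize}
\end{enumerate}
When the loop ends, return $\hat x$.
\end{algo}

Since $M=\mathcal O(Q^{1/4}\ln Q)$ and $Q$ is large, every run has $\eta\ge2\gamma^2$.

\begin{proof}[Proof of Theorem \ref{th:up}]
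Every cut is made at a point $y$ with $f(y)\ge f(\hat x)$. So by \eqref{qc}, at all times,
\begin{equation}\label{valid}
\text{the set of the barrier localizer contains }\{z\in Y:f(z)\le f(\hat x)\}.
\end{equation}
In particular, the numbers $\tau$ and $\theta$ of each phase satisfy the hypothesis of Lemma \ref{l:ray}.

\emph{The output is correct.} Lemma \ref{l:deep}(b) covers a return from Step 2. Suppose that the loop ends. The point $z=(1-\gamma/32)x^*$ has $q_2(z)\le2+\ln(32Q)$, so it has been cut off. By \eqref{valid} and \eqref{Y}, $f(\hat x)<f(z)\le f^*+\gamma/16$. Then \eqref{growth} gives $\|\hat x-x^*\|\le1/2$.

\emph{The cost of Step 3.} Consider a run that starts from $\bar x$ with $f(\bar x)\le\tau-\delta$, as the first run does. Until (a) occurs, we have $\bar\beta^2\Delta\le\bar\beta^2\sigma\le\delta/4$ and $A\le M$. So \eqref{run} gives
$$f(x)\le\tau-\delta/2-J\eta.$$
Event (b) therefore occurs by the time $J=6(M+1)$, and the run has $\mathcal O(M)$ iterations.

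In event (c), Lemma \ref{l:run} gives $x=\lambda\bar x+(1-\lambda)u$ with $\lambda\le\sigma/4$ and $q_2(u)\le\theta+\sigma$. By convexity, $\frac12\|x\|^2\le\frac12\|u\|^2+2\lambda$ and $1-j(x)\ge(1-\lambda)(1-j(u))$. Hence
$$q_2(x)\le q_2(u)+2\lambda-\ln(1-\lambda)\le\theta+2\sigma,$$
and Lemma \ref{l:ray} applies. Thus $f(\hat x)\le\tau-2\delta$ after (b) or (c), as the next run requires. Since $\tau-f^*\le4$, event (a) occurs within $\mathcal O(\ln Q)$ runs. Step 3 therefore takes $\mathcal O(Q^{1/4}\ln^2Q)$ iterations per phase.

\emph{The cost of an epoch.} Each completed phase raises the value of the barrier localizer by at least $\sigma$. So the number of phases is $S=\mathcal O(Q^{1/2}\ln Q)$. Apply Lemma \ref{l:deep}(a) with $\varepsilon=\gamma$ just before the last iteration of each run in Step 2. The increments $\Delta$ add up to at most $2$, so these runs take at most
$$S\Big(2A_0+2+\frac\gamma{\eta_1}\Big)+\frac{2\bar\beta^2}{\eta_1}=\mathcal O(Q^{3/4}\ln Q)$$
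iterations in total. An epoch thus has $\mathcal O(Q^{3/4}\ln^3Q)$ iterations and $\mathcal O(Q^{3/4}\ln^4Q)$ queries.

\emph{Delays and regret.} Run epochs with $D_k=2^{-k}D$ for $k\ge0$, starting from $x_1$, and play each query for $d$ consecutive rounds. This proves (i). By \eqref{Y}, all points of the working set of epoch $k$ satisfy $f-f^*\le4LD_k^2$. These include the first query of epoch $k+1$. Summing the geometric series proves (ii).
\end{proof}

\subsection{A Matching Lower Bound: Proof of Theorem \ref{th:low}}

We hide a branch in a tree, in such a way that each query reveals one more of its nodes. The feasible points are essentially unit flows in the tree. As the level decreases, the sublevel sets demand more and more flow on the nodes already revealed. For the gradient to stay small, a demand on a single node must grow so quickly that it would soon exclude every point. However, flow is nonincreasing along a branch. The demand can therefore be handed over to an average over later nodes, which has a smaller gradient and can grow more slowly. This is where the feasible set is used.

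\paragraph{The polytope.} Let $K$ be a large even integer, $n=K^3$ and $B=40dnK$. Consider the rooted tree of depth $2n$ in which each internal node has $B$ children. Assign unit vectors $a_v\in\RR^p$ to the nodes so that $|\scal{a_v}{a_{v'}}|\le n^{-3}$ for $v\ne v'$. Normalized random sign vectors achieve this with $p=\mathcal O(n^7\ln B)$, by Hoeffding's inequality and a union bound.

A \emph{branch} $\mathbf v=(v_1,\dots,v_{2n})$ is a path from a child of the root to a leaf. Put $z_{\mathbf v}=\sum_ka_{v_k}$ and
$$\XX=\operatorname{conv}\{z_{\mathbf v}\},\qquad Z=\Big\{\sum_{\mathbf v}\pi_{\mathbf v}z_{\mathbf v}:\ \pi\ge0,\ \sum_{\mathbf v}\pi_{\mathbf v}\le2\Big\}.$$
Given such a representation of $x\in Z$, let $\pi(v)$ be the total weight of the branches through $v$. With $\omega=4n^{-2}$ we have
\begin{equation}\label{flow}
|\scal{a_v}x-\pi(v)|\le\omega,\qquad\Big|\scal{z_{\mathbf v}}x-\sum_{k=1}^{2n}\pi(v_k)\Big|\le1.
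\end{equation}
In particular $\big|\|z_{\mathbf v}\|^2-2n\big|\le1$, and $\XX\subseteq\BB(0,r)$ with $r^2=3n$.

\paragraph{The function.} Fix a branch $\mathbf v$. For $k\le n$ let $\ell_k(x)=\scal{a_{v_k}}x+(2(n-k)+1)\omega$. Since $\pi(v_k)$ is nonincreasing in $k$, \eqref{flow} shows that on $Z$,
\begin{equation}\label{mono}
\ell_1\ge\ell_2\ge\dots\ge\ell_n\ge0,\qquad\pi(v_k)\le\ell_k\le\pi(v_k)+8/n.
\end{equation}
For integers $1\le m\le k\le n$ let $\ell_{k,m}=(\ell_{k-m+1}+\dots+\ell_k)/m$, so that $\|\nabla\ell_{k,m}\|\le\sqrt{2/m}$. For real $s$ with $k\le s\le\min\{k+4m,n\}$, define
$$\theta_{k,m}(s)=\frac14+\frac{4m+s-k}{32\sqrt{nm}}\in\Big[\frac14,\frac12\Big],\qquad E_{k,m,s}(x)=e^{-s/K}\Big(1-\frac{\ell_{k,m}(x)}{\theta_{k,m}(s)}\Big).$$
We call the affine functions $E_{k,m,s}$ \emph{pieces}. On $Z$ they satisfy
\begin{equation}\label{hand}
E_{k,m,s}\le e^{-s/K}\le e^{-k/K},\qquad\text{and}\qquad E_{k,m,s}\le E_{k+4m,4m,s}\quad\text{if }s=k+4m.
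\end{equation}
The last inequality is the handover. The two thresholds both equal $\frac14+\frac14\sqrt{m/n}$, and $\ell_{k+4m,4m}\le\ell_k\le\ell_{k,m}$ by \eqref{mono}.

Let $\Psi(x)=-n/2-\scal{z_{\mathbf v}}x/10$. By \eqref{flow}, $-n<\Psi\le-n/2+1$ on $Z$. Define the convex functions
$$E=\max\Big\{e^{\Psi/K},\ \max_{k,m,s}E_{k,m,s}\Big\},\qquad E^i=\max\Big\{e^{-(i+1)/K},\ \max_{k\le i,\,m,\,s}E_{k,m,s}\Big\}\quad(0\le i\le n/4).$$
Put $F=K\ln E$ and $F^i=K\ln E^i$. The truncation $F^i$ depends on the branch only through $v_1,\dots,v_i$.

\begin{lemma}\label{l:lip}
The functions $F$ and $F^i$ are $G$-Lipschitz on $Z$, with $G=100\sqrt n$.
\end{lemma}

\begin{proof}
Let $H$ be $E$ or $E^i$, and let $x\in Z$. It suffices to find a term attaining the maximum $H(x)$ whose gradient at $x$ has norm at most $GH(x)/K$. Indeed, convexity then gives $H(x')\ge H(x)(1-G\|x'-x\|/K)$, and the claim follows by subdividing segments.

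If the first term of $H$ attains the maximum, this is clear. Otherwise, choose a maximizing piece with $k$ as large as possible. By \eqref{hand}, $s<n$ when $H=E$, and $s<i+1$ when $H=E^i$. If $s=k+4m$, the piece $E_{k+4m,4m,s}$ would thus also occur in $H$ and attain the maximum, against the choice of $k$. So $s$ can be increased, and $\partial_sE_{k,m,s}(x)\le0$.

Write $\ell=\ell_{k,m}(x)$, $\theta=\theta_{k,m}(s)$ and $\theta'=1/(32\sqrt{nm})$. The last inequality reads $\theta-\ell\ge K\theta'\ell/\theta$. If $\ell\ge\theta/2$, this gives $\theta-\ell\ge K\theta'/2$. If $\ell<\theta/2$, then $\theta-\ell\ge1/8\ge K\theta'/2$ as well. Hence
$$\frac{\|\nabla E_{k,m,s}\|}{E_{k,m,s}(x)}=\frac{\|\nabla\ell_{k,m}\|}{\theta-\ell}\le\frac{64\sqrt{2n}}K\le\frac GK.$$
This proves the lemma.
\end{proof}

Lemma \ref{l:env} now applies to $F$ and to each $F^i$, with $\Lambda=4\cdot10^4K^2$ and $\mu=1/(48K^2)$. Denote the corresponding minimizers in \eqref{env} by $u(y)$ and $u^i(y)$. With $\tau_0=-2n/3$, define
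$$g=\widetilde F+\mu\|\cdot\|^2,\qquad g^i=\widetilde{F^i}+\mu\|\cdot\|^2,\qquad f=g-\frac1K(\tau_0-g)_+^2.$$
The last term deepens the minimum, which is needed for the bound on $f(x_t)-f^*$.

\begin{lemma}\label{l:class}
We have $f\in\mathcal F(\XX;4\Lambda,\mu/4)$ and $f^*\le\tau_0-K^5/1600$. On $\XX$ we also have $f-f^*\le3K^5$ and $\|\nabla f\|\le3K^2\sqrt n$.
\end{lemma}

\begin{proof}
The function $f$ is an increasing function of $g$ with derivative at least $1$. So it inherits \eqref{qc} from Lemma \ref{l:env}(b), and Lemma \ref{l:qc} gives the modulus $\mu/4$.

Let $\bar g=\Psi-\|z_{\mathbf v}\|^2/(200\Lambda)+\mu\|\cdot\|^2$. This is what $g$ becomes when $F$ and $Z$ are replaced by $\Psi$ and $\RR^p$ in \eqref{env}. Since $F\ge\Psi$, we have $g\ge\bar g\ge\Psi-K$.

Suppose that $y\in\XX$ and $\bar g(y)\le\tau_0$. Represent $y$ with total weight $1$. Then \eqref{flow} gives
$$5n/3-10K\le\scal{z_{\mathbf v}}y\le n+n\pi(v_n)+1,$$
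so $\pi(v_n)\ge3/5$. The point $u=y+z_{\mathbf v}/(10\Lambda)$ lies in $Z$, and $\ell_k(u)\ge3/5$ for all $k\le n$ by \eqref{mono}. All pieces are therefore negative near $u$, and $F=\Psi$ there. So $u$ is a local minimizer of the convex problem \eqref{env}, whence $u=u(y)$. It follows that $g(y)=\bar g(y)$ and $\nabla g(y)=\nabla\bar g(y)$.

Consequently, everywhere on $\XX$,
$$(\tau_0-g)_+=(\tau_0-\bar g)_+,\qquad\nabla f=\nabla g+\frac2K(\tau_0-\bar g)_+\nabla\bar g.$$
On $\XX$ we have $-n\le g\le K$, $\|\nabla\bar g\|\le\sqrt n$ and $\|\nabla g\|\le G+2\mu r$. This gives the stated bounds on $f-f^*$ and $\|\nabla f\|$. It also shows that $\nabla f$ is Lipschitz on $\XX$ with constant $3\Lambda+2\mu+\frac2K(n+2\mu n)\le4\Lambda$. Finally,
$$\bar g(z_{\mathbf v})\le-n/2-(2n-1)/10+K\le\tau_0-n/40,$$
so $f(z_{\mathbf v})\le\tau_0-n^2/(1600K)$.
\end{proof}

\begin{lemma}\label{l:hide}
Let $0\le i<n/4$ and $y\in\RR^p$. If $\ell_{i+1}(u^i(y))\le1/(20K)$, then $f(y)=g^{i+1}(y)>\tau_0$ and $\nabla f(y)=\nabla g^{i+1}(y)$.
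\end{lemma}

\begin{proof}
By \eqref{hand}, $F^i-1\le F^{i+1}\le F^i$ on $Z$. Adding the strong convexity inequalities of the two problems \eqref{env} at their minimizers gives $\frac34\Lambda\|u^i(y)-u^{i+1}(y)\|^2\le1$. The minimizers are thus within distance $1/(100K)$ of each other, and $\ell_{i+1}(u^{i+1}(y))<1/(8K)$.

At any $x\in Z$ with $\ell_{i+1}(x)<1/(8K)$,
$$E_{i+1,1,i+1}(x)\ge e^{-(i+1)/K}\Big(1-\frac1{2K}\Big)\ge e^{-(i+2)/K}.$$
Every term that occurs in only one of $E$ and $E^{i+1}$ is at most $e^{-(i+2)/K}$ on $Z$. Therefore $F=F^{i+1}$ on a neighborhood of $u^{i+1}(y)$ in $Z$. By convexity of \eqref{env}, $u(y)=u^{i+1}(y)$, so $g$ and $g^{i+1}$ have the same value and gradient at $y$. Since $g^{i+1}\ge-(i+2)>\tau_0$, we have $f=g$ near $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Draw the branch uniformly at random, and fix the player's random seed. For $0\le i<n/4$, let block $i$ consist of the rounds $id+1,\dots,(i+1)d$. Because $d_t\equiv d$, the plays in block $i$ use only feedback from earlier blocks.

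Consider the modified game in which the plays of block $i$ are answered with the value and gradient of $g^{i+1}$. In this game, each play $y$ of block $i$, and hence $u^i(y)$, is a function of $v_1,\dots,v_i$. Condition on these nodes and fix a representation of $u^i(y)\in Z$. At most $80K$ of the $B$ equally likely candidates for $v_{i+1}$ have weight above $1/(40K)$. By \eqref{mono}, the hypothesis of Lemma \ref{l:hide} holds for all the other candidates. It therefore holds in all $dn/4$ rounds with probability at least $1-20dnK/B=1/2$.

On this event, Lemma \ref{l:hide} and induction on the blocks show that the true game coincides with the modified one. Lemma \ref{l:class} then gives, for all $t\le dK^3/4$,
$$f(x_t)-f^*\ge\frac{K^5}{1600},\qquad\|x_t-x^*\|\ge\frac{f(x_t)-f^*}{3K^2\sqrt n}\ge\frac{\sqrt n}{4800}.$$
By averaging, some fixed branch achieves this with probability at least $1/2$ over the seed.

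The ratio of the two constants in Lemma \ref{l:class} is $16\Lambda/\mu$, a constant multiple of $K^4$. Choose the largest even $K$ for which it is at most $Q$, so that $K^3=\Theta(Q^{3/4})$. Rescale the space and the function so that $r$ becomes $R$ and $4\Lambda$ becomes $L$. The modulus is then at least $\gamma$. Since $4\Lambda r^2=48\cdot10^4K^5$, the bounds take the stated form. The dimension is $\mathcal O(K^{21}\ln(dK))\le CQ^6\ln(2d)$.
\end{proof}

\begin{remark}
The difficulty does not come from the restriction to feasible queries. The function $g$ is smooth on all of $\RR^p$ and has the same minimizer on $\XX$ as $f$, and Lemma \ref{l:hide} holds for every $y\in\RR^p$. A player who may query $g$ anywhere therefore needs as many rounds to play a feasible point near $x^*$.
\end{remark}

\section{Examples and Applications}\label{s:app}

\subsection{Minimax Regret with Delays}

Let $\mathcal R_T(V)$ be the minimax expected regret over all dimensions, all closed convex $\XX\subseteq\BB(0,R)$, all delays bounded by $d$, and all loss sequences with $V_T\le V$ such that $f_t\in\mathcal F(\XX;L,\gamma)$ and $\max_\XX f_t-\min_\XX f_t\le LR^2$. Some bound of the last kind is needed, because the first plays are made blindly. Let $\mathcal R_T^{\rm fix}$ be the same quantity for $f_t\equiv f$.

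\begin{corollary}\label{c:reg}
For $Q\ge Q_0$ and all $T$, $d$ and $V$,
$$\mathcal R_T^{\rm fix}=\widetilde\Theta\big(LR^2\min\{T,\,dQ^{3/4}\}\big),\qquad\mathcal R_T(V)\ge cLR^2\min\big\{T,\,dQ^{3/4}(1+V/R)\big\}.$$
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{th:up}(ii) with $D=2R$, the trivial bound $LR^2T$, and Theorem \ref{th:low}. For the second, draw $1+\lfloor V/(2R)\rfloor$ independent branches. Use the corresponding losses for $dK^3/4$ rounds each, and keep the last one afterwards. Then $V_T\le V$. Earlier losses are independent of the current branch and can be treated as part of the player's seed. So the proof of Theorem \ref{th:low} applies to each interval.
\end{proof}

\begin{example}
Let
$$f(x)=\frac{\frac12\scal{Ax}x+\scal ax+\alpha}{\scal bx+\beta},$$
where $A$ is positive definite and the denominator takes values in $[m,M]\subset\,]0,\infty[$ on a compact convex set $\XX$. Then $f$ is strongly quasiconvex on $\XX$ with modulus $\lambda_{\min}(A)/M$; see \cite[Remark 3.3]{LV}. If $L$ is its smoothness constant, Theorem \ref{th:up} halves the distance bound in $\widetilde{\mathcal O}\big(d(LM/\lambda_{\min}(A))^{3/4}\big)$ rounds. Only the ratio is queried, and the minimizer may lie on the boundary of $\XX$.
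\end{example}

\subsection{The Cost of Constraints}

To see that the constraints are responsible for the exponent $3/4$, any smaller exponent on $\RR^p$ will do. The following one is immediate from our lemmas, and we do not claim that it is optimal.

\begin{proposition}\label{p:free}
If $\XX=\RR^p$, then $\mathcal O(Q^{2/3}\ln Q)$ queries suffice to halve the distance bound.
\end{proposition}

\begin{proof}
Normalize $L=D=1$ and $x_0=0$, take $Q$ large, and let $Y=\BB(0,1)$. We begin with Nesterov's normalized gradient method \cite{Nes84}. Let $N=\lceil Q^{2/3}\rceil$, $e_k=\nabla f(x_k)/\|\nabla f(x_k)\|$ and $x_{k+1}=P_Y(x_k-e_k/\sqrt N)$, where $P_Y$ is the projection onto $Y$. If a gradient vanishes, then $x_k=x^*$ by \eqref{qc}.

Telescoping $\|x_k-x^*\|^2$ gives some $k<N$ with $0\le s:=\scal{e_k}{x_k-x^*}\le N^{-1/2}$. The point $z=x^*+se_k$ satisfies $\scal{\nabla f(x_k)}{z-x_k}=0$. By \eqref{qc} and \eqref{smooth},
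$$f(x_k)\le f(z)\le f^*+\frac1{2N}.$$
Now run Algorithm \ref{a:1} from the best iterate, with the deep localizer and $\bar\beta=Q^{-1/3}$. Lemmas \ref{l:run} and \ref{l:deep} use only that $Y$ is compact and convex, contains $0$ and $x^*$, and has diameter at most $2$. By Lemma \ref{l:deep}(a) with $\varepsilon=1/(2N)$, the set of the localizer is empty after $\mathcal O(Q^{2/3})$ iterations. Lemma \ref{l:deep}(b) finishes the proof.
\end{proof}

Under constraints this argument breaks at the point $z$, which may be infeasible. Theorem \ref{th:low} shows that no other argument can replace it. A known polytope can raise the complexity by a factor $\Omega(Q^{1/12}/\ln Q)$, even when all computations involving it are free.

\section{Conclusions and Future Work}\label{s:con}

For smooth strongly quasiconvex losses on convex sets, the optimal exponent of the condition number is $3/4$, both for reaching a fixed relative accuracy and for the regret on a fixed loss. Randomization does not improve it, and a delay $d$ multiplies the cost by $d$.

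Several questions remain. Our bounds differ by a factor $\ln^4Q$. The lower bound concerns a fixed accuracy, so it does not show that $k$ halvings cost $k$ times as much as one. The method solves auxiliary convex programs over $\XX$, and a version using only projections would be preferable in practice. The hard polytope is built for the purpose, and familiar sets may allow smaller exponents. Finally, we have no upper bound matching Corollary \ref{c:reg} when the losses change from round to round.

\end{document}
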